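# Worst-Case Accuracy of Derivative Gaussian Processes with Two Directions per Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

LITE (Seung and Katzfuss, 2026b) makes derivative Gaussian processes affordable by keeping two directional derivatives at each of $m$ conditioning inputs in $d$ dimensions. We determine the worst-case fraction of the information about a target observation that it retains, relative to full gradients. The observations may be exact, or have value and gradient noise of comparable size.

For Matérn kernels of smoothness $\nu>2$, the fraction is exactly $\max\{2/\nu,1/2\}$, up to an additive constant that does not depend on $m$, $d$, or the inputs. For $1<\nu<2$, the loss is at most $\frac\nu2\log\log(3m)+O(1)$ nats. For the squared exponential kernel with exact observations, no positive fraction holds uniformly in $m$: full gradients can explain almost all of the target's variance while LITE explains almost none. For $2<\nu<3$ and exact observations, we give a different second direction, with the same order of cost, that loses only $O(\log(2m))$ nats on every conditioning set. The main tool is a dimension-free regularity theorem for the square of a kriging residual.

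## 1 Introduction

Conditioning a Gaussian process (GP) on $m$ gradients in $d$ dimensions involves $md$ derivative observations. Exact reductions bring the cost down to $O(dm^2+m^6)$ (de Roos et al., 2021; Seung and Katzfuss, 2026a). LITE (Seung and Katzfuss, 2026b) reaches $O(dm^2+m^3)$ by keeping two derivatives per input. One points toward the target, and the other along a weighted combination of the remaining inputs.

Its authors prove exactness for compound-symmetric conditioning sets. For other sets, they express the error through quantities that involve the omitted derivatives, which gives no bound in advance. Their experiments point both ways: LITE matches exact conditioning in a Matérn simulation and falls behind it on molecular data with a squared exponential kernel.

We ask how much LITE can lose on an arbitrary conditioning set. The answer depends on the smoothness of the kernel (Table 1).

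*Table 1: Worst-case fraction of the full-gradient information retained by LITE, for exact observations or comparable noise levels. Constants do not depend on $m$, $d$, or the inputs.*

| Kernel | Fraction | Additive term |
|---|---|---|
| Matérn, $1<\nu<2$ | $1$ | $\frac\nu2\log\log(3m)+O(1)$ |
| Matérn, $2<\nu\le4$ | $2/\nu$ | $O(1)$ |
| Matérn, $\nu\ge4$ | $1/2$ | $O(1)$ |
| Squared exponential | $0$ | not applicable |

The main difficulty is uniformity in both $m$ and $d$. In a fixed dimension, a bump function around the target bounds the posterior variance below by a power of the nearest-neighbor distance. No such bound holds across dimensions, because inputs that all lie at distance at least one can determine the target to any accuracy. We replace the nearest-neighbor distance by an effective distance that is valid in every dimension.

This paper makes three contributions.

- We prove the guarantees in Table 1 (Theorem 1). They follow from dimension-free variance bounds (Theorem 2) and a comparison of kriging variances across smoothness levels (Proposition 1).
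- We show that the fractions are sharp, already for exact observations in three dimensions (Theorem 3).
- For exact observations and $2<\nu<3$, which includes Matérn-$5/2$, we give a closed-form second direction that raises the fraction to one, with an additive term $O(\log(2m))$ (Theorem 4).

## 2 Related Work

The closest work is LITE and its exact predecessor TERA (Seung and Katzfuss, 2026a,b). Other scalable derivative GPs use kernel interpolation (Eriksson et al., 2018) or learned inducing directions (Padidar et al., 2021). We know of no earlier bound on LITE's error that is uniform over conditioning sets. Combining Taylor extrapolations toward a target is a classical device in scattered data approximation (Farwig, 1986).

Lower bounds on kriging variances in a fixed dimension appear as local nondeterminism (Pitt, 1978) and in kernel interpolation (Schaback, 1995). Their failure in infinite dimensions goes back to Lévy; see McKean (1963).

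Proposition 1 resembles the theorem that zero sets of Lipschitz analytic functions on the disc are also zero sets of analytic functions smooth up to the boundary (Taylor and Williams, 1971). Its proof uses the near-commutation of multiplication and contraction on symmetric tensors, an idea familiar from Arveson (1998). Theorem 4 uses the compatibility conditions of Whitney (1934). We prove the quantitative versions that we need.

## 3 Preliminaries

### 3.1 Derivative Gaussian Processes

We work in coordinates scaled by the lengthscales, which covers ARD kernels. Let $f$ be a centered GP on $\mathbb R^d$ with kernel $k(x,x')=\kappa(|x-x'|^2)$ and $\kappa(0)=1$. At distinct inputs $X=\{x_1,\dots,x_m\}$ we observe
$$y_j=f(x_j)+\epsilon_j,\qquad g_j=\nabla f(x_j)+\epsilon_j',$$
with independent noises $\epsilon_j\sim N(0,\sigma_y^2)$ and $\epsilon'_j\sim N(0,\sigma_g^2I_d)$. The target is an observation $y_\star=f(x_\star)+\epsilon_\star$ at $x_\star\notin X$, with the same noise variance $\sigma_y^2$.

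The squared exponential kernel has $\kappa(q)=e^{-q/2}$. The Matérn kernel $k_\nu$ has
$$\kappa(q)=\int_0^\infty e^{-tq}p_\nu(t)\,dt,\qquad p_\nu(t)=\frac{(\nu/2)^\nu}{\Gamma(\nu)}\,t^{-1-\nu}e^{-\nu/(2t)}.$$

### 3.2 The Two-Direction Reduction

Let $w_1,\dots,w_m$ be the weights of the best linear predictor of $y_\star$ from the values $y_j$. LITE keeps $y_j$, $u_j^\top g_j$, and $v_j^\top g_j$, where
$$u_j=-2\kappa'(|x_j-x_\star|^2)(x_\star-x_j),\qquad v_j=-2\sum_a w_a\,\kappa'(|x_j-x_a|^2)(x_a-x_j).$$

Write $V^0\ge V^L\ge V^F$ for the posterior variances of $y_\star$ given the values only, LITE's data, and all values and gradients. The corresponding variances of $f(x_\star)$ are $W^\bullet=V^\bullet-\sigma_y^2$. The mutual information between the target and each set of observations is
$$I^\bullet=\tfrac12\log\frac{1+\sigma_y^2}{V^\bullet}.$$
The expected KL divergence from the full posterior to LITE's is $\frac12\log(V^L/V^F)=I^F-I^L$ (Seung and Katzfuss, 2026b).

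## 4 Main Results

### 4.1 Guarantees for Arbitrary Conditioning Sets

**Theorem 1 (Retained information).** *Let the kernel be Matérn with $\nu>1$. Suppose that $\sigma_y/A\le\sigma_g\le A\sigma_y$ for some $A\ge1$, which includes exact observations. There is a constant $C=C(\nu,A)$ such that the following hold for all $d$, $m$, $X$, and $x_\star$.*

*(a) If $\nu>2$ and $\theta_\nu=\max\{2/\nu,1/2\}$, then*
$$I^L\ge\theta_\nu I^F-C,\qquad W^L\le C\,(W^F)^{\min\{\theta_\nu,\,2/3\}}.$$

*(b) If $1<\nu<2$, then*
$$I^F-I^L\le\tfrac\nu2\log\log(3m)+C.$$
*For $\nu=2$, this holds with $\frac12\log(1+I^F)$ added on the right.*

For Matérn-$5/2$, LITE therefore keeps four fifths of the information, up to a constant. The second inequality in (a) concerns the latent value, so it remains informative when the noise is fixed and $m$ grows.

### 4.2 An Effective Distance to the Conditioning Set

Let $h=\min\{1,\min_j|x_j-x_\star|\}$. This distance does not bound the posterior variance from below uniformly in $m$ and $d$.

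To see why, put $x_\star=0$ and take mutually orthogonal inputs, $N$ at each of several squared radii $a\in[1,4]$. As $N\to\infty$, the averages of $f$ at each radius have covariances $\kappa(a+a')$, and $f(0)$ corresponds to $a=0$. By analyticity of the Laplace transform, the functions $e^{-ta}$ with $a\in[1,4]$ span a dense subspace of $L^2(p_\nu)$. Hence $W^0$ can be arbitrarily small while $h=1$.

We use instead
$$\rho=\operatorname{Var}\bigl(\tilde f(x_\star)\mid\tilde f(x_1),\dots,\tilde f(x_m)\bigr),$$
where $\tilde f$ is a GP with the exponential kernel $k_{1/2}(x,x')=e^{-|x-x'|}$. Computing $\rho$ takes one $m\times m$ factorization.

**Theorem 2 (Dimension-free variance bounds).** *For a Matérn kernel with $\nu>1$ and arbitrary $\sigma_y,\sigma_g\ge0$,*
$$W^F\ge c\rho^{2\nu},\qquad \rho\ge \frac{c\,h}{\sqrt{\log(3m)}}.$$
*If $\nu>2$, then also*
$$W^L\le C(\rho^4+\sigma_y^2+\sigma_g^2\rho^2).$$
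*The positive constants $c,C$ depend only on $\nu$.*

The upper bound uses only one number per input, the Taylor extrapolation $y_j+(x_\star-x_j)^\top g_j$.

The lower bound passes from a rough kernel to a smooth one, and monotonicity in the kernel gives only the opposite direction. For $s>0$, define
$$K_s(x,x')=\int_0^\infty(1+t)^{-1-s}e^{-t|x-x'|^2}\,dt .$$
Let $R_s(X,\tau)$ be the posterior variance at the origin under $K_s$, given values on $X$ with noise variance $\tau^2\ge0$.

**Proposition 1 (Gain of smoothness).** *If $s<s'<s+s/(s+2)$, then*
$$R_{s'}(X,\tau)\ge c(s,s')\,R_s(X,\tau)^2$$
*for every dimension, every finite $X$, and every $\tau\ge0$. By iteration, for all $0<s\le s'$ there are $c,q>0$, depending only on $s$ and $s'$, such that $R_{s'}\ge cR_s^{\,q}$.*

The proof shows that the square of the posterior covariance function is smoother than the function itself. This is a consequence of the kriging equations.

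### 4.3 Worst-Case Conditioning Sets

**Theorem 3 (Sharpness).** *Let $d=3$ and let the observations be exact.*

*(a) For a Matérn kernel with $\nu>2$, take the inputs $(\pm\delta,0,0)$ and $(0,0,1)$, with target $(0,\delta^2,0)$. As $\delta\to0$,*
$$I^F\to\infty,\qquad I^L/I^F\to\theta_\nu,\qquad I^L-I^0=O(1).$$

*(b) For the squared exponential kernel and any $0<\varepsilon<1/2$, there are $m=O(\log(1/\varepsilon))$ inputs and a target with*
$$V^F\le\varepsilon,\qquad V^L\ge1-\varepsilon .$$

In (a), the target lies between two neighbors on a parabola. It comes last in a maximin ordering that starts at $(0,0,1)$, so the example is a valid Vecchia factor. The inputs in (b) lie on two short parallel segments, and that example is not maximin ordered. In both cases, each retained derivative mixes a useful direction with another direction whose derivative stays unknown.

### 4.4 Selecting a Different Second Direction

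For $2<\nu<3$, the proportional loss in Theorem 3(a) can be removed within the same budget. Let $x_1$ be the input nearest the target, and put $e=x_\star-x_1$. Work in the affine span of $X\cup\{x_\star\}$, which has dimension $p\le m$. For an auxiliary GP $\xi$ on this span with kernel $k_{\nu-1}$, compute
$$\mathbb E[\nabla\xi(x_1)\mid\xi|_X]=\sum_j b_j\,\xi(x_j),\qquad \Sigma=\operatorname{Cov}(\nabla\xi(x_1)\mid\xi|_X).$$
In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\le\dots\le\lambda_p$, define
$$\boxed{\;[\tilde v_j]_l=e_l\Bigl(e_l[b_j]_l+2\sum_{k<l}e_k[b_j]_k\Bigr).\;}$$
These directions estimate the Hessian term of the Taylor expansion at $x_1$. Each mixed derivative is obtained by differencing along whichever of its two axes the inputs resolve better.

**Theorem 4 (Logarithmic loss).** *Let the kernel be Matérn with $2<\nu<3$, and let the observations be exact. Replace each $v_j$ by $\tilde v_j$. Then for all $d$, $m$, $X$, and $x_\star$, the expected KL divergence from the full posterior is at most $C(\nu)\log(2m)$.*

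**Computational complexity.** Finding a basis of the span costs $O(dm^2)$. The auxiliary kriging problem and the eigendecomposition cost $O(m^3)$. The final covariance matrix has order at most $3m$, as in LITE.

## 5 Conclusions

With exact observations or comparable noise levels, LITE retains at least half of the full-gradient information, up to the additive terms of Theorem 1, for every differentiable Matérn kernel. We identified the exact fraction and showed that the squared exponential kernel admits no such guarantee.

These are worst-case statements, and the constants are not optimized. We do not know whether the $\log\log m$ term in Theorem 1(b) is necessary, or whether the latent exponent $2/3$ is sharp for $2<\nu<3$. We have proved Theorem 4 only for exact observations.

# Appendix

## A Proofs for Section 4

In Sections A.1–A.5 the target is the origin. The constants $c,C$ may change from line to line and never depend on $m$, $d$, or $X$.

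### A.1 Kernel Inequalities

Write $K\preceq K'$ if $K'-K$ is positive semidefinite, and $\|\cdot\|_K$ for the reproducing kernel norm. We use two facts from Aronszajn (1950):

- $\|\phi\|_K\le a$ if and only if $\phi(x)\phi(x')\preceq a^2K(x,x')$.
- $\|\phi\psi\|_{KK'}\le\|\phi\|_K\|\psi\|_{K'}$.

Suppose linear functionals $\ell_j(f)$ are observed with independent noises of variances $\tau_j^2$. By Hilbert space projection, the posterior variance of $f(0)$ is
$$\max\Bigl\{\phi(0)^2:\ \|\phi\|_K^2+\sum_j\ell_j(\phi)^2/\tau_j^2\le1\Bigr\},\tag{1}$$
where $\tau_j=0$ imposes $\ell_j(\phi)=0$.

Let $G_t(x,x')=e^{-t|x-x'|^2}$, $\gamma_t(x)=e^{-t|x|^2}$, and $G_\pi=\int G_t\,\pi(dt)$. Products of such mixtures correspond to convolutions of their mixing measures, and a larger measure gives a larger kernel. Abbreviate $\|\cdot\|_s=\|\cdot\|_{K_s}$. These norms are translation invariant and increase with $s$. The reproducing property gives $|\phi|\le C\|\phi\|_s$, and $|\nabla\phi|\le C\|\phi\|_s$ if $s>1$.

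**Lemma 1.**

*(i) If $\pi$ has mass at most $M$ and density at most $Mt^{-1-s}$ on $[1,\infty)$, then $G_\pi K_s\preceq CMK_s$. In particular, $\|\phi\psi\|_s\le C\|\phi\|_s\|\psi\|_s$.*

*(ii) For $0<r\le1$, $\|\phi(\cdot/r)\|_s\le r^{-s}\|\phi\|_s$.*

*(iii) $\|\phi\|_\nu\le C\|\phi\|_{k_\nu}$ and $\|\gamma_1\phi\|_{k_\nu}\le C\|\phi\|_\nu$.*

*Proof.* (i) The product has mixing density $\int_{[0,u]}(1+u-t)^{-1-s}\pi(dt)$ at $u$. This is at most $M$. For $u>2$, splitting the integral at $u/2$ bounds it by $CMu^{-1-s}$.

(ii) The dilated kernel has density $r^2(1+r^2t)^{-1-s}\le r^{-2s}(1+t)^{-1-s}$.

(iii) We have $p_\nu(t)\le C(1+t)^{-1-\nu}$. Also, $G_1K_\nu$ has density $t^{-1-\nu}\mathbf 1\{t\ge1\}\le Cp_\nu(t)$, and $\|\gamma_1\|_{G_1}=1$. ∎

Define
$$B(x,x')=\frac1{1+|x-x'|^2}=\int_0^\infty e^{-t}G_t(x,x')\,dt,\qquad \beta(x)=(1+|x|^2)^{-2},\qquad\chi=\gamma_1\beta .$$
Then $B\preceq CK_s$ and $G_tB\preceq e^tB$. Since $\beta=\int te^{-t}\gamma_t\,dt$ and $|x|^2\beta=\int(1-t)e^{-t}\gamma_t\,dt$, both functions have bounded $B$-norm. Hence $\|\chi\|_s\le C$.

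Let $\mathcal T\phi=\phi-x^\top\nabla\phi$ denote Taylor extrapolation to the origin. It commutes with dilations.

**Lemma 2.** *Let $0<r\le1$.*

*(i) For $0<s<1$, $\ \|\chi\cdot(\phi(r\,\cdot)-\phi(0))\|_s\le Cr^s\|\phi\|_s$.*

*(ii) For $\nu>2$, $\ \|\chi\cdot(\mathcal T\phi(r\,\cdot)-\phi(0))\|_{\nu-2}\le Cr^2\|\phi\|_\nu$.*

*Proof.* First let $\|\phi\|_{G_t}\le1$. Expanding $e^{2tx^\top x'}$ gives $\phi=\gamma_t\sum_lP_l$, where $P_l$ is homogeneous of degree $l$ and $\sum_l l!\,(2t)^{-l}\|P_l\|^2\le1$. Here $\|P_l\|$ is the Frobenius norm of the symmetric coefficient tensor. For any scalars $a_l$, it follows that
$$\Bigl\|\gamma_{t+1}\sum_la_lP_l\Bigr\|_{G_{t+1}}\le\sup_l|a_l|\,q^l,\qquad q=\sqrt{t/(1+t)} .$$
Direct calculation gives
$$\chi(\phi-\phi(0))=\beta\gamma_{t+1}\sum_{l\ge1}P_l-P_0\gamma_1(1-\gamma_t)\beta,$$
$$\chi(\mathcal T\phi-\phi(0))=\beta\gamma_{t+1}\sum_{l\ge2}(1-l)P_l+2t|x|^2\beta\gamma_1\phi-P_0\gamma_1(1-\gamma_t)\beta .$$

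We measure these functions in the norm of the kernel $B(1+G_t)$. The function $(1-\gamma_t)\beta$ has norm at most $C\min\{1,t\}$; for $t\le1$, write it as $\int_0^t\gamma_u|x|^2\beta\,du$. Also $(l-1)q^l\le q^2/(1-q)\le2t$. The two functions therefore have norms at most $C\min\{1,\sqrt t\}$ and $Ct$.

Each bound is equivalent to a kernel inequality for the covariance of the transformed GP. Such inequalities can be integrated over the mixing measure, and dilation replaces $t$ by $r^2t$.

In (i), the transformed covariance is then $\preceq Cr^{2s}B(1+G_\pi)$, where $\pi$ has density $\min\{1,u\}u^{-1-s}$.

In (ii), it is $\preceq Cr^4B(1+G_\pi)$, where $\pi$ is the image of $t^2(1+t)^{-1-\nu}dt$ under $t\mapsto r^2t$. This measure has bounded mass and density at most $u^{1-\nu}$.

Lemma 1(i) completes both cases. ∎

### A.2 Proof of Proposition 1

**Step 1: reduction to tensors.** The kernel $\sum_{n\ge1}n^{-1-s}B^n$ has mixing density $\mathbb E(1+\mathrm{Poisson}(t))^{-1-s}\asymp(1+t)^{-1-s}$. By (1), we may use it in place of $K_s$, and likewise for $s'$.

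Put $x_0=0$ and choose unit vectors $z_0,\dots,z_m$ with $B(x_i,x_j)=z_i^\top z_j$. Functions on these points are represented by series $\phi(z)=\sum_{n\ge1}\langle\phi_n,z^{\otimes n}\rangle$ of symmetric tensors, with squared norm $\sum_n n^{1+s}\|\phi_n\|^2$. Write $PQ$ for the symmetrized tensor product and $P\lrcorner Q$ for the contraction of all slots of $P$ into $Q$. Both have norm at most $\|P\|\|Q\|$.

**Step 2: the kriging equations.** Assume $R=R_s(X,\tau)>0$, and let $w_j$ be the kriging weights for this problem. Put $c_0=R^{-1/2}$, $c_j=-R^{-1/2}w_j$, and
$$\Lambda_n=\sum_{j=0}^mc_jz_j^{\otimes n},\qquad\phi_n=n^{-1-s}\Lambda_n,\qquad a_n=\|\phi_n\| .$$
The kriging equations give $\phi(z_0)=\sqrt R$, $\ \phi(z_j)=-\tau^2c_j$ for $j\ge1$, and
$$\sum_n n^{1+s}a_n^2+\tau^2\sum_{j\ge1}c_j^2=1.$$
For integers $J,L\ge1$, it follows that
$$\sum_ka_k\le C,\qquad\sum_{k>J}a_k\le CJ^{-s/2},\qquad\sum_{n\le4L}\|\Lambda_n\|^2\le CL^{1+s}.\tag{2}$$
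Moreover, for every $n$,
$$\Bigl\|\sum_{k\ge1}\phi_k\lrcorner\Lambda_{n+k}\Bigr\|=\Bigl\|\sum_{j=0}^mc_j\phi(z_j)z_j^{\otimes n}\Bigr\|\le2.\tag{3}$$

**Step 3: from contraction to multiplication.** For $k+l<N$ and $n=N-k-l$,
$$\bigl|\langle\phi_k\Lambda_{N-k},\phi_l\Lambda_{N-l}\rangle-\langle\phi_l\lrcorner\Lambda_{n+l},\phi_k\lrcorner\Lambda_{n+k}\rangle\bigr|\le\frac{2kl}N\,a_ka_l\|\Lambda_{N-k}\|\|\Lambda_{N-l}\|.\tag{4}$$
Indeed, the first inner product is an average over uniform matchings between the $N$ slots on each side. Every term is bounded by the product of the four norms. A term equals the second inner product unless a slot of $\phi_k$ is matched with a slot of $\phi_l$. That event has probability at most $kl/N$.

Let $\alpha=s/(s+2)$ and $J=\lfloor L^{1/(s+2)}\rfloor$, with $L$ large enough that $J\le L/8$. Let $\omega$ be the piecewise linear function equal to one on $[L,2L]$ and zero outside $[L/2,3L]$. Sum (4) over $k,l\le J$ with weight $\omega(N)$. Using $|\omega(N)-\omega(n)|\le4J/L$ and (2), we obtain
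$$\sum_N\omega(N)\Bigl\|\sum_{k\le J}\phi_k\Lambda_{N-k}\Bigr\|^2\le\sum_n\omega(n)\Bigl\|\sum_{k\le J}\phi_k\lrcorner\Lambda_{n+k}\Bigr\|^2+CJ^2L^s.\tag{5}$$

By (3), the norm on the right is at most $2+\sum_{k>J}a_k\|\Lambda_{n+k}\|$. We split this sum in two.

- By (2), the terms with $J<k\le L$ have $\ell^2$ norm at most $CJ^{-s/2}L^{(1+s)/2}$ over $n\le3L$.
- For $k>L$ we have $n+k\le4k$. By Cauchy–Schwarz, these terms sum to at most $C$ for each $n$.

Thus (5) is at most $C(L+J^{-s}L^{1+s}+J^2L^s)\le CL^{1+s-\alpha}$.

**Step 4: the square.** For $L\le N<2L$, write
$$(\phi^2)_N=2N^{-1-s}\sum_{k\le J}\phi_k\Lambda_{N-k}+E_N .$$
Then
$$\|E_N\|\le C\frac JL\sum_{k\le J}a_ka_{N-k}+2\sum_{J<k\le N/2}a_ka_{N-k}.$$
Over this range of $N$, the $\ell^2$ norm of $E_N$ is at most $C(J/L+J^{-s/2})L^{-(1+s)/2}$. Together with Step 3, this gives
$$\sum_{L\le N<2L}\|(\phi^2)_N\|^2\le CL^{-1-s-\alpha}.$$
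For bounded $L$, the same estimate follows from (2).

Summing over dyadic $L$ gives $\|\phi^2\|_{s'}\le C$ for $s'<s+\alpha$. Also $\sum_{j\ge1}\phi(z_j)^4\le C\tau^2$ and $\phi(z_0)^2=R$. Applying (1) to $\phi^2$ gives $R_{s'}\ge cR^2$. The gain $\alpha$ increases with $s$, so finitely many steps reach any $s'$. ∎

### A.3 From Small Values to Exact Zeros

**Lemma 3.** *For $0<s\le1/2$ and $M\ge1$, there are $\delta_0,c>0$, depending only on $s$ and $M$, with the following property. If $\phi(0)=1$, $\|\phi\|_s\le M$, and $\sum_j\phi(x_j)^2\le\delta_0^2$, then $R_s(X,0)\ge c$.*

*Proof.* **Step 1: interpolation on few points.** Let $u$ be a function on at most $N$ points, with $|u|\le1$ and Lipschitz constant at most $CN$. We extend it so that $\|u\psi\|_s\le CN^4\|\psi\|_s$ for all $\psi$.

Let $\zeta$ be a standard Gaussian vector. By a union bound, with probability at least $1/2$, all pairs of the points satisfy
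$$|\zeta^\top(z-z')|\ge|z-z'|/N^2.\tag{6}$$
On this event, $u(z)=U(\zeta^\top z)$ for a function $U:\mathbb R\to[-1,1]$ that is $CN^3$-Lipschitz and supported within distance one of the projected points. Thus $\|U\|^2_{H^1}\le CN^7$.

The space $H^1(\mathbb R)$ has kernel $\frac12e^{-|a-a'|}$. Averaging over $\zeta$ gives, on the given points,
$$u(z)u(z')\preceq CN^7\,\mathbb Ee^{-|\zeta^\top(z-z')|}=CN^7G_\pi(z,z'),$$
where $\pi$ is the law of half the square of a Cauchy variable. Its density is $O(t^{-3/2})$. By Lemma 1(i), the interpolant of minimum $G_\pi$-norm is the required extension.

**Step 2: one correction.** Let $\delta\le1$. Suppose $|\phi|\le\delta$ on a set $Z$ of at most $N=\delta^{-4}$ points. Put $r=\delta^{1/s}$ and
$$S(x)=\sum_{z\in Z}\chi(x-z/r)^{44}.$$
On $Z/r$ we have $S\ge1$, and $1/S$ is $CN$-Lipschitz there. Extend $1/S$ to $u$ by Step 1, and set $b(x)=(uS)(x/r)$. Then $b=1$ on $Z$.

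Lemma 2(i), applied around $z\in Z$, gives $\|\chi(\cdot-z/r)\,\phi(r\,\cdot)\|_s\le C\delta$. Lemma 1 then gives
$$\|b\|_s\le CN^5r^{-s}=C\delta^{-21},\qquad\|\phi^{44}b\|_s\le CN^5r^{-s}\delta^{44}=C\delta^{23}.$$

**Step 3: combining corrections.** Let $\delta_k=\delta_0^{2^k}$ and $Z_k=\{x_j:\delta_{k+1}<|\phi(x_j)|\le\delta_k\}$. Then $|Z_k|\le\delta_k^{-4}$. Let $b_k$ be the function from Step 2, with $b_k=0$ when $Z_k$ is empty.

The finite product $\psi=\phi^{44}\prod_k(1-b_k)$ vanishes on $X$. For small $\delta_0$, multiplication by $1-b_i$ has operator norm at most $\delta_i^{-22}$. Since $\prod_{i<k}\delta_i\ge\delta_k$, telescoping gives
$$\|\psi-\phi^{44}\|_s\le C\sum_k\delta_k^{23}\delta_k^{-22}\le C\delta_0 .$$
For small $\delta_0$, we conclude that $\psi(0)\ge1/2$ and $\|\psi\|_s\le C$. ∎

### A.4 Proof of Theorem 2

**Step 1: two consequences of rescaling.** Let $0<r\le1$, and let $\psi$ attain $R_\nu(X/r,\tau)$ in (1). The function $\gamma_1\psi(\cdot/r)^2$ has Matérn norm at most $Cr^{-\nu}$. Its value and gradient at $x_j$ are bounded by $C|\psi(x_j/r)|/r$. With $\sigma=\min\{\sigma_y,\sigma_g\}$, equation (1) gives
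$$W^F\ge\frac{c\,R_\nu(X/r,\tau)^2}{r^{-2\nu}+\tau^2/(r\sigma)^2},\tag{7}$$
where the last term is absent if $\tau=0$.

Similarly, Lemma 1(ii) and (iii) give $\rho\ge cr\,R_{1/2}(X/r,0)$. By Proposition 1, for $s\le1/2$,
$$\rho\ge cr\,R_s(X/r,0)^q.\tag{8}$$

**Step 2: the lower bounds.** By (1) and Lemma 1(iii), there is a function $\phi$ vanishing on $X$ with $\phi(0)=\sqrt\rho$ and $\|\phi\|_{1/2}\le C$. By Lemma 2(i), the function $\chi\,\phi(\rho\,\cdot)/\sqrt\rho$ has bounded norm. Hence $R_{1/2}(X/\rho,0)\ge c$, and Proposition 1 gives $R_\nu(X/\rho,0)\ge c$. Now (7) gives $W^F\ge c\rho^{2\nu}$.

Next take $r=h/\sqrt{C_1\log(3m)}$ with $C_1$ large, so that $\sum_j\chi(x_j/r)^2\le\delta_0^2$. Lemma 3, applied to $\chi$ and $X/r$, and (8) give $\rho\ge cr$.

**Step 3: the upper bound.** Let $\nu>2$ and $s=\min\{\nu-2,1/2\}$. Let $W^T$ be the posterior variance of $f(0)$ given the statistics $y_j-x_j^\top g_j$. These are functions of LITE's data, so $W^L\le W^T$. Their noise variances are $\sigma_y^2+\sigma_g^2|x_j|^2$.

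Let $\phi$ attain $W^T$ in (1), and put $\phi_r=\chi\,\mathcal T\phi(r\,\cdot)/\sqrt{W^T}$. Lemma 2(ii) and the bound $|x|\chi(x)\le1$ give
$$\phi_r(0)=1,\qquad\|\phi_r\|_s\le C\Bigl(1+\frac{r^2}{\sqrt{W^T}}\Bigr),\qquad\sum_j\phi_r(x_j/r)^2\le\frac{\sigma_y^2+\sigma_g^2r^2}{W^T}.\tag{9}$$
By Lemma 3 and (8), there are constants $C_2,c_2>0$ such that, for all $r\le1$,
$$W^T\ge C_2(r^4+\sigma_y^2+\sigma_g^2r^2)\quad\Longrightarrow\quad\rho\ge c_2r .$$
If $\rho\le c_2/2$, take $r=2\rho/c_2$. The conclusion of this implication fails, so its hypothesis fails, which is the desired bound. If $\rho>c_2/2$, then $W^T\le1\le C\rho^4$. ∎

### A.5 Proof of Theorem 1

**The latent value.** Let $\nu>2$. Since $R_\nu(X,\sigma_y)\ge cW^0$, equation (7) with $r=1$ and $\tau=\sigma_y$ gives
$$W^L\le W^0\le C(W^F)^{1/2}.\tag{10}$$
Next take $r=(W^T)^{1/4}$ and $\tau=\sigma_y/r^2$. By (9), $R_s(X/r,\tau)\ge c$. Proposition 1 and (7) give
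$$W^F\ge \frac{c}{r^{-2\nu}+r^{-6}}\ge c\,(W^L)^{\max\{\nu,3\}/2}.$$
Together with (10), this proves the second inequality in (a).

**The target observation.** If $\sigma_y>1$, then $I^F\le\frac12\log2$ and the remaining claims are immediate. Assume $\sigma_y\le1$.

For $\nu>2$, Theorem 2 gives $V^L\le C(\sigma_y^2+\rho^4)\le C(V^F)^{2/\nu}$. Equation (10) gives $V^L\le C(V^F)^{1/2}$. Taking logarithms completes (a).

For $1<\nu\le2$, predict by Taylor extrapolation from the nearest input if $h<1$, and by zero otherwise. The Taylor remainder has variance at most $C\int\min\{t^2h^4,th^2\}p_\nu(t)\,dt$. Hence
$$V^L\le C(\sigma_y^2+h^{2\nu}),$$
with $h^4\log(e/h^4)$ in place of $h^{2\nu}$ when $\nu=2$. Theorem 2 gives
$$V^F\ge\sigma_y^2+c\,h^{2\nu}/\log^\nu(3m).$$
Thus $V^L/V^F\le C\log^\nu(3m)$ for $\nu<2$. For $\nu=2$, the monotonicity of $x\log(e/x)$ on $(0,1]$ gives the same bound with an extra factor $1+I^F$. ∎

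### A.6 Proof of Theorem 3

We write $x^{(i)}$ for the $i$th coordinate of $x$.

**Part (a), Step 1: LITE's directions.** Let $x_\pm=(\pm\delta,0,0)$ and $z=(0,0,1)$. By symmetry, the two weights at $x_\pm$ are equal. Regress $f(x_\star)$ on $\frac12(f(x_+)+f(x_-))$ and $f(z)$. The weights stay bounded, and
$$w_z=\frac{\frac12(1+\kappa(4\delta^2))\,\kappa(1+\delta^4)-\kappa(1+\delta^2)\,\kappa(\delta^2+\delta^4)}{1-\kappa(1)^2+o(1)}=\frac{\kappa'(0)\kappa(1)-\kappa'(1)+o(1)}{1-\kappa(1)^2}\,\delta^2 .$$
The number $\kappa'(0)\kappa(1)-\kappa'(1)$ is the covariance of $t$ and $e^{-t}$ under $p_\nu$, so it is strictly negative. Therefore
$$u_\pm\parallel(\mp\delta,\delta^2,0),\qquad v_\pm=(\mp a\delta,\,0,\,b\delta^2),$$
where $a$ is bounded and $b$ has a nonzero limit.

**Step 2: an undetected function.** The polynomial
$$P(x)=\delta^2-(x^{(1)})^2-2x^{(2)}-(2a/b)\,x^{(3)}$$
vanishes at $x_\pm$, and its gradients there are orthogonal to $u_\pm$ and $v_\pm$. Also $P(x_\star)=-\delta^2$.

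Multiply $P$ by a fixed smooth cutoff that equals one near the origin and is supported in $|x|\le1/2$. The product vanishes near $z$ and has bounded Matérn norm, since that norm is a Sobolev norm on $\mathbb R^3$. By (1), $V^L\ge c\delta^4$.

Averaging the two nearby values gives $V^0\le C\delta^4$, because $f$ is twice mean-square differentiable. Hence $V^L\asymp V^0\asymp\delta^4$.

**Step 3: full gradients.** Consider the predictor
$$\tfrac12(y_++y_-)-\tfrac\delta4\bigl(g_+^{(1)}-g_-^{(1)}\bigr)+\tfrac{\delta^2}2\bigl(g_+^{(2)}+g_-^{(2)}\bigr).$$
Its error on the plane wave $e^{i\omega^\top x}$ is
$$e^{i\delta^2\omega_2}-(1+i\delta^2\omega_2)\cos(\delta\omega_1)-\tfrac12\delta\omega_1\sin(\delta\omega_1).$$
The modulus is at most $C\delta^4(1+|\omega|)^4$ for $|\omega|\le1/\delta$, and at most $C\delta|\omega|$ otherwise. The spectral measure gives mass $O(L^{-2\nu})$ to $\{|\omega|>L\}$, so
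$$V^F\le C\delta^{2\min\{\nu,4\}}\log(1/\delta).$$
Thus $I^F\to\infty$ and $\limsup I^L/I^F\le\theta_\nu$. Theorem 1 gives the reverse inequality.

**Part (b), Step 1: the design.** Fix $n\ge1$ and $b>0$, and put $D^2=3n/2$. Take the $2n$ inputs $(i\delta,0,\pm b)$, $1\le i\le n$, and the target $(D,b,0)$. We let $\delta\to0$ with $n$ and $b$ fixed. Let $Q\sim\mathrm{Poisson}(D^2)$.

In one dimension, the kernel's space has the orthonormal basis $e^{-x^2/2}x^i/\sqrt{i!}$. The derivatives of order less than $l$ at zero therefore explain the fraction $\Pr(Q<l)$ of the variance at $D$.

Along one segment, Hermite divided differences of the data converge in mean square to the derivatives of order less than $2n$. The product form of the kernel gives
$$\limsup_{\delta\to0}V^F\le1-e^{-2b^2}\Pr(Q<2n).$$

**Step 2: LITE's directions.** The vector $v_j$ is the gradient at $x_j$ of $\sum_aw_ak(\cdot,x_a)$. On this product grid, that function is a positive multiple of
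$$A(x^{(1)})\,e^{-(x^{(2)})^2/2}\,E(x^{(3)}),\qquad E(x)=e^{-(x-b)^2/2}+e^{-(x+b)^2/2}.$$
Here $A$ interpolates $e^{-(x-D)^2/2}$ at the nodes and has norm at most one. The two directions at $(i\delta,0,\pm b)$ are thus parallel to
$$(D-i\delta,\ b,\ \mp b)\qquad\text{and}\qquad\Bigl(\frac{A'(i\delta)}{A(i\delta)},\ 0,\ \frac{E'(\pm b)}{E(\pm b)}\Bigr).$$
Their first coordinates stay bounded. Since $E'(\pm b)\ne0$, their last two coordinates form an invertible matrix that does not depend on $\delta$.

**Step 3: an undetected function.** Among unit-norm functions of one variable that vanish at $0,\delta,\dots,n\delta$, let $F$ maximize $F(D)$. Convergence of divided differences gives $F(D)^2\to\Pr(Q>n)$. The $n+1$ zeros give $F'(i\delta)=O(\delta^n)$.

The function
$$\phi(x)=F(x^{(1)})\exp\bigl\{-\tfrac12(x^{(2)}-b)^2-\tfrac12(x^{(3)})^2\bigr\}$$
has unit norm and vanishes on $X$. Its gradients there have size $O(\delta^n)$. By Step 2, adding derivatives of size $O(\delta^n)$ in the last two coordinates cancels both retained directional derivatives at every input.

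We supply these derivatives with four terms of the form $P(x^{(1)})e^{-(x^{(1)})^2/2}\psi(x^{(2)},x^{(3)})$. Each $\psi$ is a fixed polynomial times a Gaussian. It vanishes at $(0,\pm b)$, and exactly one of its four first partial derivatives at these two points is nonzero. Each $P$ is a Lagrange polynomial for $n$ values of size $O(\delta^n)$ at spacing $\delta$, so its coefficients are $O(\delta)$.

The correction therefore has norm $O(\delta)$, and (1) gives
$$\liminf_{\delta\to0}V^L\ge\Pr(Q>n).$$
Both $\Pr(Q\le n)$ and $\Pr(Q\ge2n)$ are at most $e^{-cn}$. Choose $n=O(\log(1/\varepsilon))$, then $b$ small, and then $\delta$ small. ∎

### A.7 Proof of Theorem 4

Derivatives orthogonal to the affine span are independent of the process on that span, so we may work in $\mathbb R^p$. Put $x_1=0$. If $|e|>1$, Theorem 2 already bounds $I^F$ as required, so assume $|e|=h\le1$. In this proof, $a\lesssim b$ means $a\le(2m)^{C(\nu)}b$. Let $\t_k$ be replaced throughout by $t_k$, the $k$th eigenvector of $\Sigma$.

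**Step 1: an upper bound.** The retained data determine the predictor
$$y_1+e^\top g_1+\tfrac12\sum_j\tilde v_j^\top g_j .$$
Its error has two parts. One is the remainder of the second-order Taylor expansion, with variance at most $Ch^{2\nu}$. The other is
$$\tfrac12\sum_{k\le l}(2-\mathbf 1\{k=l\})\,e_ke_l\Bigl(\partial_k\partial_lf(0)-\sum_j[b_j]_k\,\partial_lf(x_j)\Bigr).$$
The Matérn spectral density is
$$S_\nu(\omega)=\frac{\Gamma(\nu+p/2)(2\nu)^\nu}{\pi^{p/2}\Gamma(\nu)}\,(2\nu+|\omega|^2)^{-\nu-p/2},$$
and it satisfies $|\omega|^2S_\nu\le CpS_{\nu-1}$. Each term in large parentheses therefore has variance at most $Cm\lambda_k$. Since $\lambda_k\le\sqrt{\lambda_k\lambda_l}$ for $k\le l$, the reduced posterior variance satisfies
$$\tilde V\lesssim h^{2\nu}+\max_ke_k^4\lambda_k.\tag{11}$$
Theorem 2 gives $h^{2\nu}\lesssim V^F$. It remains to show $e_k^4\lambda_k\lesssim V^F$ whenever $\lambda_k>0$.

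**Step 2: compatible quadratics.** Let
$$\psi(x)=\operatorname{Cov}\bigl(\xi(x),\partial_k\xi(0)\mid\xi|_X\bigr)/\sqrt{\lambda_k}.$$
This function has unit $k_{\nu-1}$-norm, vanishes on $X$, and has $\nabla\psi(0)=\sqrt{\lambda_k}\,t_k$. The reproducing property gives $|\nabla\psi|\le C$ and $|\nabla\psi(x)-\nabla\psi(x')|\le C|x-x'|^{\nu-2}$.

Define $H_j=\nabla\psi(x_j)\nabla\psi(x_j)^\top/|\nabla\psi(x_j)|$, with $H_j=0$ if the gradient vanishes. The map $a\mapsto aa^\top/|a|$ is Lipschitz, and $\psi$ vanishes on $X$. Hence
$$\|H_j\|\le C,\qquad\|H_i-H_j\|\le C|x_i-x_j|^{\nu-2},\qquad|H_j(x_i-x_j)|\le C|x_i-x_j|^{\nu-1}.$$
Put $P_j(x)=\frac12(x-x_j)^\top H_j(x-x_j)$. For $l=0,1,2$, the Taylor coefficients of degree $l$ of $P_i-P_j$ at $x_i$ are then at most $C|x_i-x_j|^{\nu-l}$.

**Step 3: extension with a polynomial constant.** For a standard Gaussian vector $\zeta$, average the one-dimensional kernel $k_\nu(\zeta^\top x,\zeta^\top x')$ over $\zeta$. The result is $G_\pi$, where $\pi$ is the law of $\omega^2/2$ under the one-dimensional spectral measure. Its density is $O(t^{-1-\nu})$.

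We claim that some function of $G_\pi$-norm $\lesssim1$ agrees with $P_j$ to second order at every $x_j$. Let $\Lambda=\sum_j\Lambda_j$, where $\Lambda_j$ is any linear combination of derivatives of order at most two at $x_j$. Let $\|\Lambda\|$ be its dual norm for $G_\pi$. By duality, it suffices to show
$$\Bigl|\sum_j\Lambda_j(P_j)\Bigr|\lesssim\|\Lambda\|.\tag{12}$$

Let $N(\zeta)$ be the norm of the functional $U\mapsto\Lambda(U(\zeta^\top x))$ on the one-dimensional Matérn space. Then $\mathbb EN(\zeta)^2=\|\Lambda\|^2$. Consider the perturbations
$$\zeta'=\zeta+(t+t')/(4m^2),\qquad t,t'\in\{0,t_1,\dots,t_p\}.$$
A Gaussian change of measure and Cauchy–Schwarz give $\mathbb EN(\zeta')\le C\|\Lambda\|$. By Markov's inequality, we can fix $\zeta$ such that (6) holds on $X$ with $N=m$, and $N(\zeta')\lesssim\|\Lambda\|$ for all the perturbations. Each perturbation multiplies every projected difference by a factor in $[1/2,3/2]$.

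For this step only, relabel the inputs in increasing order of $\zeta^\top x_j$. Split them into runs at the gaps larger than one. On a run $a,\dots,b$, put $\Lambda_{[i,b]}=\sum_{j=i}^b\Lambda_j$. Summation by parts gives
$$\sum_{j=a}^b\Lambda_j(P_j)=\Lambda_{[a,b]}(P_a)+\sum_{a<i\le b}\Lambda_{[i,b]}(P_i-P_{i-1}).\tag{13}$$

Let $\delta_i=\zeta^\top(x_i-x_{i-1})$ for $i>a$, and let $\delta_a=1$. For $l\le2$, let $U(y)$ be $(y-\zeta'^\top x_i)^l$ times a smooth cutoff. The cutoff equals one near the $\zeta'$-projections of $x_i,\dots,x_b$ and zero near those of all other inputs. It rises over a length of order $\delta_i$ and falls over a length of order one.

Integration by parts gives $|\hat U(\omega)|\lesssim(1+|\omega|)^{-l-1}(1+\delta_i|\omega|)^{-4}$. Since $l<\nu<3$, the Matérn norm of $U$ is $\lesssim\delta_i^{l-\nu}$. Therefore
$$\bigl|\Lambda_{[i,b]}\bigl((\zeta'^\top(x-x_i))^l\bigr)\bigr|\lesssim\delta_i^{l-\nu}\|\Lambda\|.$$
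Finite differences over the perturbations give the same bound for every monomial of degree $l$ in $x-x_i$.

By Step 2 and (6), the corresponding Taylor coefficients in (13) are $\lesssim\delta_i^{\nu-l}$. Summing over monomials, inputs, and runs proves (12).

**Step 4: a matching lower bound.** Multiply the extension by $\chi\gamma_1$ and call the result $\phi$. By Lemma 1(i) and (iii), $\|\phi\|_{k_\nu}\lesssim1$. Its values and gradients vanish on $X$, and $\nabla^2\phi(0)=\sqrt{\lambda_k}\,t_kt_k^\top$.

Equation (1) gives $|\phi(e)|\lesssim\sqrt{V^F}$. The Taylor remainder bound gives
$$\bigl|\phi(e)-\tfrac12e_k^2\sqrt{\lambda_k}\bigr|\lesssim h^\nu\lesssim\sqrt{V^F}.$$
Hence $e_k^4\lambda_k\lesssim V^F$. By (11), $\tilde V/V^F\le(2m)^{C(\nu)}$, which proves the theorem. ∎
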